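# Adjusted variance of deflation and block methods for sparse principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sparse principal components can be extracted one at a time, by deflation, or jointly, by a block formulation on the Stiefel manifold. The results are usually compared by their adjusted variance, which neither approach maximizes. In this paper we ask how much of the best possible adjusted variance each approach retains. We show that Schur complement deflation retains at least one quarter, for all data, all sparsity constraints and any number $m$ of components. For the block formulation the answer depends on its weights $\mu_1\ge\dots\ge\mu_m$. With equal weights, a global maximizer can lose a factor of order $\log m$, and this order is exact. The loss stays bounded as $m$ grows if and only if there is an integer $Q$ with $\mu_{Qj}\le\mu_j/2$ for all $j$. Thus every power decay of the weights suffices, while no logarithmic decay does.

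## 1 Introduction

*Principal component analysis* (PCA) summarizes a data matrix $A\in\mathbf R^{p\times n}$ by a few linear combinations $Az_1,\dots,Az_m$ of its columns. In *sparse PCA* each loading vector $z_j$ may involve only a few variables. The components are then correlated in general, and the sum of their variances counts some information more than once. The *adjusted variance* of Zou, Hastie and Tibshirani (2006) corrects this by crediting each component only with the part that its predecessors do not explain.

Journée, Nesterov, Richtárik and Sepulchre (2008) give two ways of computing $m$ sparse components. One solves a single-unit problem repeatedly and deflates the data after each step. The other maximizes a block objective that involves a diagonal weight matrix $N$. Their preprint regards $N$ as a device for isolating the maximizers and sets it to the identity. In their experiments the two approaches give essentially the same adjusted variance, and no guarantee on solution quality is claimed. This suggests a question. *How far can either approach be from the best adjusted variance, and does $N$ matter?*

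Several later works compare sequential and joint extraction. Mackey (2008) studies deflation rules, including the Schur complement rule used below. For loadings with disjoint supports, Asteris et al. (2015) give an example in which deflation loses a factor close to two. For orthonormal loadings, Cory-Wright and Pauphilet (2022) obtain instance-wise bounds from convex relaxations. Closest to our setting, Chavent and Chavent (2024) interpret the unweighted block objective as a measure of explained variance that dominates the adjusted variance. They also show that, without sparsity, weights single out the PCA solution. Shams Solari (2026) studies convergence of the block iterations. On the linear algebra side, greedy selection approximates the largest *volume* within a factor $m!$ (Çivril and Magdon-Ismail, 2009), and its residuals can be compared with Kolmogorov widths (DeVore, Petrova and Wojtaszczyk, 2013). We are not aware of an earlier constant-factor guarantee for adjusted variance, or of a worst-case analysis of the weights.

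In this paper we first show (Section 3) that deflation loses at most a factor $4$, and that $4$ cannot be replaced by a number below $e$. We then study the worst-case loss $\Lambda(N)$ of the block formulation with $N=\operatorname{Diag}(\mu_1,\dots,\mu_m)$, where $\mu_1\ge\dots\ge\mu_m>0$. It is governed by the longest plateau of the weights on a logarithmic scale,
$$
\rho(N)=2+\max\{\log_2(j/k)\;:\;1\le k\le j\le m,\ \ \mu_k^2\le2\mu_j^2\}.
$$
Our main result (Sections 4 and 5) is that, with absolute constants $K_1,K_2>0$,
$$
\boxed{K_1\,\rho(N)\ \le\ \Lambda(N)\ \le\ K_2\min\{\rho(N)\log\rho(N),\ \log 2m\}.}\tag{1}
$$
In particular $\Lambda(I_m)$ has order $\log m$, whereas $\Lambda(N)$ is bounded for $\mu_j=1/j$. An exact solution of the equally weighted block problem can therefore be worse than deflation by an unbounded factor.

The bounds (1) concern global maximizers, with sparsity imposed as a constraint on each loading. For deflation we also treat inexact steps and the cardinality penalty.

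**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_0$ for the number of nonzero entries of $Z$, and $x_j$ for the $j$th column of $X$. The Stiefel manifold is $\mathcal S^p_m=\{X\in\mathbf R^{p\times m}:X^TX=I_m\}$, where $m\le p$. The symbol $\preceq$ denotes the semidefinite order. Logarithms without a base are natural, $\log_+t=\max\{0,\log t\}$, and $H_m=\sum_{l\le m}1/l$.

## 2 Two formulations for several components

Let $\mathcal Z$ be any nonempty compact set of unit vectors in $\mathbf R^n$, the *admissible loadings*. The main example is the set of unit vectors with at most $s$ nonzero entries. Bounds on the $\ell_1$ norm and group constraints are covered as well. We put $\mathcal K=\{Az:z\in\mathcal Z\}$.

The *pivots* of a sequence $y_1,\dots,y_m$ are the distances
$$
r_j=\operatorname{dist}\big(y_j,\operatorname{span}\{y_1,\dots,y_{j-1}\}\big).
$$
For $y_j=Az_j$, the adjusted variance and its best value are
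$$
\operatorname{AdjVar}Z=\sum_{j=1}^m r_j^2,\qquad V=\sup_{z_1,\dots,z_m\in\mathcal Z}\operatorname{AdjVar}Z .
$$
We assume $V>0$ throughout.

### 2.1 Single-unit sparse PCA with deflation

> **Algorithm 1: Schur complement deflation.** Set $A_1=A$. For $l=1,\dots,m$:
>
> 1. Choose $\hat z_l\in\operatorname{Arg}\max_{z\in\mathcal Z}\|A_lz\|^2$ and put $d_l=\|A_l\hat z_l\|^2$.
> 2. Obtain $A_{l+1}$ by projecting the columns of $A_l$ onto the orthogonal complement of $A_l\hat z_l$.

The number $\|A_lz\|$ is the distance from $Az$ to the span of the components found before step $l$. Hence $\operatorname{AdjVar}\hat Z=\sum_l d_l$.

### 2.2 Block sparse PCA with weights

Put $\omega_j=\mu_j^2$. The constrained form of the cardinality-based block problem of Journée et al. is
$$
\boxed{\max\Big\{\sum_{j=1}^m\omega_j\langle x_j,Az_j\rangle^2\;:\;X\in\mathcal S^p_m,\ z_1,\dots,z_m\in\mathcal Z\Big\}.}\tag{B}
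$$

**Reformulation.** The objective is convex in $X$, and the convex hull of $\mathcal S^p_m$ is the unit ball of the spectral norm. For fixed $Z$, the maximum over $X$ is therefore unchanged if we only require
$$
\sum_jx_jx_j^T\preceq I_p.\tag{2}
$$

**Loss.** Adjusted variance depends on the order of the components. Like Chavent and Chavent (2024), we order them by column pivoting. That is, we run Algorithm 1 with the columns of $Z$ as the admissible set, and call the resulting value $\operatorname{PivVar}Z$. Define
$$
\Lambda(N)=\sup\frac{V}{\operatorname{PivVar}Z},
$$
where the supremum is over all $p,n,A,\mathcal Z$ and all global maximizers $(X,Z)$ of (B). Our lower bound on $\Lambda(N)$ will hold for every ordering of the components.

## 3 Analysis of deflation

We say that a set of vectors in $\mathbf R^p$ has *profile* $t_1\ge\dots\ge t_m\ge0$ if there is an orthonormal basis $e_1,\dots,e_p$ such that every member $y$ satisfies
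$$
\sum_{i\ge l}\langle e_i,y\rangle^2\le t_l,\qquad l=1,\dots,m.\tag{3}
$$
In Algorithm 1, choose the basis so that $e_1,\dots,e_l$ span a space containing the first $l$ components. This shows that $\mathcal K$ has profile $t_l=\max_{z\in\mathcal Z}\|A_lz\|^2$, however the $\hat z_l$ were chosen.

### 3.1 A determinant inequality

The idea of bounding a product of pivots through distances to a subspace is taken from DeVore et al. (2013). Here we use all the subspaces in (3) at once.

**Proposition 1.** *Let $r_j$ be the pivots of a sequence of at most $m$ vectors from a set with profile $(t_l)$. Then for every $u>0$,*
$$
\sum_j\log_+\frac{r_j^2}{u}\le2\sum_{l\le\lceil m/2\rceil}\log_+\frac{2t_l}{u}.\tag{4}
$$
*Consequently $\sum_jr_j^2\le4\sum_{l\le\lceil m/2\rceil}t_l$.*

*Proof.* Let $J=\{j:r_j^2>u\}$. We may assume $k=|J|\ge1$, and we put $h=\lceil k/2\rceil$. Let $\lambda_1\ge\dots\ge\lambda_k>0$ be the nonzero eigenvalues of $\sum_{j\in J}y_jy_j^T$. Deleting vectors can only increase the remaining pivots, so
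$$
\prod_{j\in J}r_j^2\le\prod_{l\le k}\lambda_l .
$$
The tail sum $\theta_l=\sum_{i\ge l}\lambda_i$ is the least total squared distance from these $k$ vectors to a subspace of dimension $l-1$. By (3), $\theta_l\le kt_l$.

For $l<h$ put $q_l=\theta_{l+1}/\theta_l$. Then $\lambda_l=\theta_l(1-q_l)$ and $\theta_h^{h-1}=\prod_{l<h}\theta_lq_l^{\,l}$. Since $(1-q)q^l\le l^l/(l+1)^{l+1}$ on $[0,1]$, a telescoping product gives
$$
\theta_h^{h-1}\prod_{l<h}\lambda_l=\prod_{l<h}\theta_l^2(1-q_l)q_l^{\,l}\le h^{-h}\prod_{l<h}\theta_l^2 .
$$
There remain $k-h+1\ge h$ eigenvalues with sum $\theta_h$. Their product is at most $(\theta_h/h)^{k-h+1}$. Using $k\le2h$, we obtain
$$
\prod_{l\le k}\lambda_l\le h^{-k-1}\,\theta_h^{k-2h+2}\prod_{l<h}\theta_l^2
=h^{-k-1}\prod_{j\le k}\theta_{\lceil j/2\rceil}\le\prod_{j\le k}2t_{\lceil j/2\rceil}.
$$
Dividing by $u^k$ and taking logarithms proves (4). The last assertion follows by integration, because $\int_0^\infty\log_+(a/u)\,du=a$. $\square$

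### 3.2 Guarantees

**Theorem 2 (Deflation).** *Let $0<\eta\le1$, and suppose that each step of Algorithm 1 attains at least a fraction $\eta$ of its single-unit maximum. Then*
$$
\operatorname{AdjVar}\hat Z\ \ge\sum_{l\le\lceil m/2\rceil}d_l\ \ge\ \frac{\eta}{4}\,V .
$$

*Proof.* The set $\mathcal K$ has a profile with $t_l\le d_l/\eta$. Apply Proposition 1. $\square$

Thus the first half of the deflation steps already secures the guarantee. The theorem also shows that column pivoting is within a factor $4$ of the best ordering of any given components.

A similar statement holds for the cardinality-penalized single-unit problem.

**Theorem 3 (Penalized deflation).** *Let $\gamma\ge0$. In Algorithm 1, let $\hat z_l$ instead maximize $\|A_lz\|^2-\gamma\|z\|_0$ over $\|z\|\le1$. Then every $Z\in\mathbf R^{n\times m}$ with columns of norm at most one satisfies*
$$
\operatorname{AdjVar}Z-4\gamma\|Z\|_0\le(8\log2)\big(\operatorname{AdjVar}\hat Z-\gamma\|\hat Z\|_0\big).
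$$

*Proof.* Let $\tau_1\ge\dots\ge\tau_m\ge0$ be the optimal values of the steps. Their sum is $\operatorname{AdjVar}\hat Z-\gamma\|\hat Z\|_0$. Put $\kappa_j=\gamma\|z_j\|_0$, so that $\|A_lz_j\|^2\le\tau_l+\kappa_j$.

Fix $u>0$ and multiply $Az_j$ by $(u/\max\{u,\kappa_j\})^{1/2}$. The pivots $r_j$ are multiplied by the same factors, and the new vectors have profile $(\tau_l+u)$. Inequality (4), with $4u$ in place of $u$, gives
$$
\sum_j\log_+\frac{r_j^2}{4\max\{u,\kappa_j\}}\le2\sum_l\log_+\frac{\tau_l+u}{2u}.
$$
Integrate over $u>0$. The left side becomes $\sum_j\max\{0,r_j^2/4-\kappa_j\}$, and the right side becomes $(2\log2)\sum_l\tau_l$. $\square$

**Example 4 (The factor is at least $e$).** Let $m$ be a power of two and let $(h_{lj})$ be a Hadamard matrix of order $m$. Given $\delta_1,\dots,\delta_m>0$, put $t_l=\sum_{i\ge l}\delta_i^2$. Let $A$ have the $2m$ columns
$$
u_j=(\delta_lh_{lj})_{l\le m}\quad(j\le m),\qquad(1+\varepsilon)\sqrt{t_l}\,e_l\quad(l\le m),
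$$
and admit the loadings with one nonzero entry. Algorithm 1 selects the multiples of $e_1,\dots,e_m$ in this order and obtains $(1+\varepsilon)^2\sum_ll\delta_l^2$.

For $\delta_l=l^{-1/2}$ this value is $(1+\varepsilon)^2m$. The squared pivots of $u_1,\dots,u_m$ have product $m^m/m!$, so their sum is at least $m^2/(m!)^{1/m}=(e-o(1))m$.

**Example 5 (The deflation rule matters).** Journée et al. use the update $A\leftarrow A-Azz^T$. For loadings with one nonzero entry, this only erases the selected column. Let $A$ consist of $m$ copies of $(1+\varepsilon)e_1$ together with $e_2,\dots,e_m$. The rule selects the $m$ copies and obtains $(1+\varepsilon)^2$, although $V\ge m$.

## 4 Analysis of the block formulation

### 4.1 Equal weights

**Proposition 6.** *If $y_1,\dots,y_m$ belong to a set with profile $(t_l)$ and $X\in\mathcal S^p_m$, then*
$$
\sum_j\langle x_j,y_j\rangle^2\le H_m\sum_lt_l.\tag{5}
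$$
*Consequently $\Lambda(I_m)\le H_m$.*

*Proof.* In the basis of (3), let $W=\operatorname{Diag}(\min\{l,m\})_{l\le p}$. Summing (3) gives $y_j^TWy_j\le\sum_lt_l$. The sum $\sum_jx_j^TW^{-1}x_j$ is at most the sum $H_m$ of the $m$ largest eigenvalues of $W^{-1}$. The Cauchy–Schwarz inequality now gives (5).

For $N=I_m$ the value of (B) is at least $V$, as we see by taking $X$ from Gram–Schmidt orthogonalization. By (5), applied to the components of a maximizer, this value is at most $H_m\operatorname{PivVar}Z$. $\square$

**Example 7 (The harmonic number is exact).** By (5), the value of (B) with $N=I_m$ is at most $H_m$ times the value obtained by deflation. Take $\delta_l=1/l$ in Example 4. Deflation obtains $(1+\varepsilon)^2H_m$, while $x_j=(h_{lj})_l/\sqrt m$ and $y_j=u_j$ give the block objective $H_m^2$. So the factor $H_m$ is exact when $m$ is a power of two. By Theorem 2, at most a factor $4$ of this advantage can appear in the adjusted variance.

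### 4.2 Optimality conditions

Now let $N$ be arbitrary and let $(X,Z)$ be a global maximizer of (B). Put
$$
y_j=Az_j,\qquad c_j=\langle x_j,y_j\rangle,\qquad C=\sum_jc_j^2 .
$$
Changing signs in $X$, we may assume $c_j\ge0$. If $i<j$ and $c_i<c_j$, then $\omega_i=\omega_j$, since otherwise exchanging the two components would increase the objective. We may therefore relabel so that
$$
c_1\ge\dots\ge c_m\ge0.\tag{6}
$$
Define the increasing concave function
$$
\varphi(s)=\min_{k\le m}\big(c_k^2+2s/\omega_k\big),\qquad s\ge0 .
$$

**Proposition 8.** *There is a matrix $P\succeq0$ of order $m$ such that $S=XPX^T$ satisfies*
$$
Sx_j=\omega_jc_jy_j,\qquad P_{jj}=\omega_jc_j^2.\tag{7}
$$
*Moreover, for every unit vector $v$ and every $y\in\mathcal K$,*
$$
\langle v,y\rangle^2\le\min\{\varphi(\|Sv\|),\,C\}.\tag{8}
$$

*Proof.* Let $B$ have columns $\omega_jc_jy_j$, so that $2B$ is the gradient of the objective in $X$. By convexity, $X$ maximizes $\operatorname{Tr}(X^TB)$ on $\mathcal S^p_m$. This is the fixed point condition of the generalized power method. The maximum equals the sum of the singular values of $B$. Equality forces $X$ to map each right singular vector with positive singular value to the corresponding left one. Hence $B=XP$ with $P=(B^TB)^{1/2}$, which gives (7).

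Fix $k$. Replace $(x_k,y_k)$ by $(v,y)$, and replace every other $x_j$ by $(I-vv^T)x_j$. The new vectors satisfy (2), so the objective does not increase. For $j\ne k$ the new term is
$$
\omega_j\big(c_j-\langle x_j,v\rangle\langle v,y_j\rangle\big)^2\ge\omega_jc_j^2-2\langle x_j,v\rangle\langle x_j,Sv\rangle .
$$
Since the $x_j$ are orthonormal, it follows that
$$
\omega_k\big(\langle v,y\rangle^2-c_k^2\big)\le2\sum_{j\ne k}\langle x_j,v\rangle\langle x_j,Sv\rangle\le2\|Sv\|.
$$
This proves the first bound in (8). For the second, the optimal value is at least $\omega_1\|y\|^2$ and at most $\omega_1C$. $\square$

**Theorem 9.** *For all weights, $V\le12C$. Consequently $\Lambda(N)\le12H_m$.*

*Proof.* Let $s_1\ge\dots\ge s_m$ be the eigenvalues of $P$. A unit vector $v$ orthogonal to the first $l-1$ eigenvectors of $S$ satisfies $\|Sv\|\le s_l$. By (8), $\mathcal K$ has profile $(\varphi(s_l))$.

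The diagonal of $P$ is the image of its eigenvalues under a doubly stochastic matrix. Concavity and (7) therefore give
$$
\sum_l\varphi(s_l)\le\sum_j\varphi(\omega_jc_j^2)\le3C .
$$
Proposition 1 yields $V\le12C$, and (5) yields $C\le H_m\operatorname{PivVar}Z$. $\square$

### 4.3 Decaying weights

In Example 7, each inner product $\langle x_j,y_j\rangle$ collects comparable contributions from about $\log m$ scales. We now show that, at a maximizer of (B), inequality (8) limits the number of scales that matter.

**Theorem 10 (Upper bound).** *Let $\rho=\rho(N)$ and $L=\lceil\rho\log_2(2048\rho)\rceil$. Then $C\le40L\operatorname{PivVar}Z$. Consequently $\Lambda(N)\le480L$.*

*Proof.* Put $\alpha=1/\rho\le1/2$ and $Q=\lfloor2^{\rho-2}\rfloor+1\le2^\rho$. By the definition of $\rho$, we have $\omega_j<\omega_k/2$ whenever $j\ge Qk$. Iterating gives
$$
\omega_j/\omega_k\le2(k/j)^\alpha,\qquad k\le j.\tag{9}
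$$
Indices with $c_j=0$ contribute nothing to $C$ and are left out of the sums over $j$ below.

**Step 1: large scales contribute little.** For $i\in\mathbf Z$, let $\Pi_i$ be the spectral projection of $S$ onto the eigenvalues $s$ with $2^i<\varphi(s)\le2^{i+1}$. Put
$$
n_i=\#\{j:c_j^2>2^{i-1}\},\qquad\nu_i=2^i(n_i+1)\min\{1,C2^{-i}\}^{1/\alpha}.
$$
Summing geometric series and using $1/\alpha\ge2$, we find
$$
\sum_i2^in_i\le4C,\qquad\sum_i\nu_i\le4C+\sum_i2^i\min\{1,C2^{-i}\}^2\le8C.\tag{10}
$$

Let $a(j)$ be the integer $a$ with $2^{a-1}<c_j^2\le2^a$. By (6), $j\le n_{a(j)}$. If $i>a(j)$, then $k=n_i+1$ satisfies $k\le j$ and $c_k^2\le2^{i-1}$. Every eigenvalue $s$ belonging to $\Pi_i$ then satisfies $2^i<2^{i-1}+2s/\omega_k$, that is, $s>\omega_k2^{i-2}$. Also, (8) gives $\|\Pi_iy_j\|^2\le\min\{2^{i+1},C\}$. Inverting $S$ on the range of $\Pi_i$ and using (7) and (9), we get
$$
0\le c_j\langle x_j,\Pi_iy_j\rangle
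=\omega_jc_j^2\,\langle S^{-1}\Pi_iy_j,\Pi_iy_j\rangle
\le16\,c_j^2\Big(\frac{\nu_i}{2^ij}\Big)^\alpha .
$$
Since $\sum_{j\le n_a}j^{-\alpha}\le2n_a^{1-\alpha}$, the sum of these terms over all $j$ with $a(j)=a$ is at most
$$
32\,(2^an_a)^{1-\alpha}\,\nu_i^\alpha\,2^{-(i-a)\alpha}.
$$
For a fixed difference $i-a=b\ge1$, Hölder's inequality and (10) bound the sum over $a$ by $256\,C\,2^{-b\alpha}$. As $1-2^{-\alpha}\ge\alpha/2$, we conclude that
$$
\sum_j\ \sum_{i\ge a(j)+L}c_j\langle x_j,\Pi_iy_j\rangle\le512\,\rho\,2^{-L/\rho}\,C\le C/4.\tag{11}
$$

**Step 2: grouping the components.** For $g\in\mathbf Z$ put
$$
J_g=\{j:(g-1)L<a(j)\le gL\},\qquad u_g^+=2^{(g+1)L},\qquad u_g^-=2^{(g-1)L-4}.
$$
Let $R_g=I-\sum_{i\ge(g+1)L}\Pi_i$. This is the spectral projection onto the eigenvalues with $\varphi(s)\le u_g^+$. By (8), $\|R_gy\|^2\le u_g^+$ for all $y\in\mathcal K$. By (11),
$$
\sum_g\sum_{j\in J_g}c_j\langle x_j,R_gy_j\rangle\ge3C/4.\tag{12}
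$$

Let $d_1\ge\dots\ge d_m$ be the squared pivots of the components in pivoted order, so that $\sum_ld_l=\operatorname{PivVar}Z$. Fix $g$. Choose an orthonormal basis such that, for every $l\le m$, its first $l$ vectors span a space containing the images under $R_g$ of the first $l$ pivoted components. Projections do not increase distances. Hence in this basis the vectors $R_gy_j$ have profile $t_l=\min\{d_l,u_g^+\}$, and their coordinates beyond the $m$th vanish.

Let $q$ be the number of indices $l$ with $d_l>u_g^-$. For $j\in J_g$ write $R_gy_j=y_j'+y_j''$, where $y_j'$ consists of the first $q$ coordinates. Then $\|y_j''\|^2\le u_g^-\le c_j^2/16$. Doing this for every $g$, we obtain from (12)
$$
\sum_jc_j\langle x_j,y_j'\rangle\ge C/2,\qquad\text{and hence}\qquad\sum_j\langle x_j,y_j'\rangle^2\ge C/4.\tag{13}
$$

**Step 3: each group involves few scales.** Fix $g$ with $q\ge1$, and let $T=\operatorname{Diag}(t_1,\dots,t_q)$. For $j\in J_g$, summation by parts and (3) give
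$$
\langle T^{-1}y_j',y_j'\rangle\le1+\sum_{l=2}^q\Big(1-\frac{t_l}{t_{l-1}}\Big)\le1+\log\frac{u_g^+}{u_g^-}\le2L,
$$
where we used $L\ge24$. The Cauchy–Schwarz inequality and the orthonormality of the $x_j$ yield
$$
\sum_{j\in J_g}\langle x_j,y_j'\rangle^2\le2L\operatorname{Tr}T=2L\sum_{l:\,d_l>u_g^-}\min\{d_l,u_g^+\}.
$$
This bound also holds when $q=0$.

Now fix $l$ and sum over $g$. The groups with $u_g^+\le d_l$ contribute at most $2d_l$ to the last sum, and at most three groups satisfy $u_g^-<d_l<u_g^+$. Therefore
$$
\sum_j\langle x_j,y_j'\rangle^2\le10L\operatorname{PivVar}Z .
$$
Together with (13), this proves the first assertion. The second follows from Theorem 9. $\square$

## 5 Worst-case data for the block formulation

We now show that every long plateau of the weights can be exploited. The data will contain orthogonal variables with large total variance, as well as correlated variables like those of Example 7. The block formulation prefers the correlated ones.

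**Theorem 11 (Lower bound).** *Suppose that $\omega_k\le2\omega_{k'}$ for some $k<k'\le m$ with $\lambda=\log(k'/k)\ge28$. Admit the loadings with one nonzero entry. Then there is a data matrix for which every global maximizer $(X,Z)$ of (B) satisfies, in every order of its components,*
$$
\operatorname{AdjVar}Z\le\frac{704}{\lambda}\,V .
$$

*Proof.* **Step 1: a regular part of the plateau.** Put $\beta=2/\lambda$, and let $b$ maximize $\omega_jj^\beta$ over the integers $j\in[k,k']$. Comparison with $j=k'$ gives $(b/k)^\beta\ge e^2/2>e$, so $b\ge ke^{\lambda/2}$. Put $a=\lceil be^{-\lambda/4}\rceil$. Then
$$
a\ge k,\qquad a+1\le3be^{-\lambda/4}\le b/256 .
$$
Scale the weights so that $\omega_b=1$. By the choice of $b$,
$$
1\le\omega_j\le(b/j)^\beta\le2,\qquad a\le j\le b.\tag{14}
$$
Let $q$ be the power of two in $(b/8,b/4]$, so that $a+2q\le b$. Put
$$
\delta_l=\frac1{a+l}\quad(l\le q),\qquad H=\sum_{l\le q}\delta_l .
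$$
Since $\log\frac q{a+1}\le H\le\log\frac ba$, we have $\lambda/8\le H\le\lambda/4$.

**Step 2: the data.** Let $(h_{lj})$ be a Hadamard matrix of order $q$. The columns of $A$ lie in three mutually orthogonal spaces and are as follows:

- $2q$ *main* vectors in $\mathbf R^q$, namely $u_j=(\delta_lh_{lj})_{l\le q}$ and $v_l=\frac12\sqrt{H\delta_l}\,e_l$;
- $a$ orthogonal *large* vectors of squared norm $H/a$;
- $m$ orthogonal *small* vectors of squared norm $\varepsilon>0$.

The large vectors are longer than all main vectors. The vectors $v_l$ show that $V\ge H^2/4$.

Let $S_0=H\operatorname{Diag}(\delta_1,\dots,\delta_q)$. For $a<j\le b$ put $\tau_j=\sqrt{bj}/16$, and note that $\tau_j\ge a+1$. Each vector $u=u_i$ satisfies
$$
u^T\Big(S_0+\frac H{\tau_j}I\Big)^{-1}u=1-\frac1H\sum_{l\le q}\frac1{a+l+\tau_j}
\le1-\frac1H\log\frac q{2\tau_j}\le\Big(\frac jb\Big)^{1/(2H)}\le\frac1{\omega_j}.
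$$
Here we used $q/(2\tau_j)\ge\sqrt{b/j}$, then $1/(2H)\ge\beta$ and (14). Also $v_l^TS_0^{-1}v_l=1/4$. Thus every main vector $y$ satisfies $\omega_jyy^T\preceq S_0+(H/\tau_j)I$. Main vectors placed in positions $a+1,\dots,b$ therefore contribute to the objective at most
$$
\operatorname{Tr}S_0+\sum_{a<j\le b}H/\tau_j\le H^2+32H.\tag{15}
$$

**Step 3: the structure of a maximizer.** Signs of loadings are irrelevant, so $Z$ is a list of $m$ columns of $A$, with repetitions allowed. By (2), the value of a list, maximized over $X$, is the sum of separate values on $\mathbf R^q$ and on the lines of the large and small vectors. The value on such a line is the squared norm times the weight of the first occurrence.

There are finitely many lists. We can thus take $\varepsilon\le H/m$ so small that every optimal list is also optimal when the small vectors are counted as zero.

Consider a maximizer. If a large vector were missing, one of the first $a$ positions would not be the first occurrence of a large vector. Placing the missing vector there would increase the value. A repeated large vector, or a main vector with $c_j=0$, could be replaced with a gain by an unused small vector. Hence each large vector occurs exactly once, with $c_j^2=H/a$, and every occurrence of a main vector has $c_j\ne0$. After the relabeling (6), the large vectors occupy positions $1,\dots,a$.

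**Step 4: a dual matrix.** Form a second list. It begins with the large vectors, continues with all $2q$ main vectors, and ends with small vectors. The main vectors appear in the order of their first occurrence in the maximizer, with the unused ones last. Each main vector $y$ receives a weight $\omega(y)\in[1,2]$, which is at least the weight of each of its occurrences in the maximizer.

Let $\Phi$ be the value of the second list on $\mathbf R^q$. By (15), $\Phi\le H^2+32H$. Furthermore,
$$
\begin{aligned}
\Phi&=\max\Big\{\sum_y\omega(y)\,y^TE_yy:\ E_y\succeq0,\ \sum_yE_y\preceq I\Big\}\\
&=\min\big\{\operatorname{Tr}M:\ M\succeq\omega(y)\,yy^T\text{ for all main }y\big\}.
\end{aligned}
$$
The first equality follows from (2), because $E_y$ can be replaced by the rank-one matrix $E_yyy^TE_y/(y^TE_yy)\preceq E_y$, or by zero if the denominator vanishes. The second is semidefinite duality, both programs being strictly feasible. This dual pair is classical in quantum detection (Holevo, 1973; Yuen, Kennedy and Lax, 1975).

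Let $M$ attain the minimum. It is positive definite, since the main vectors span $\mathbf R^q$. Let $\bar x_j$ be the projection of $x_j$ onto $\mathbf R^q$. Summing over the positions of main vectors in the maximizer, Step 3 gives
$$
\Phi\le\sum_j\omega_j\langle\bar x_j,y_j\rangle^2\le\sum_j\bar x_j^TM\bar x_j\le\operatorname{Tr}M=\Phi .
$$
Hence $\omega_j\langle\bar x_j,y_j\rangle^2=\bar x_j^TM\bar x_j>0$ at each such position. By the Cauchy–Schwarz inequality,
$$
y^TM^{-1}y\ge\tfrac12\quad\text{for every main vector $y$ used by the maximizer.}\tag{16}
$$

**Step 5: the selected variables have little adjusted variance.** Put $\xi_l=H\delta_l(M^{-1})_{ll}$. Averaging the inequalities $u_j^TM^{-1}u_j\le1$ over $j$ gives $\sum_l\delta_l^2(M^{-1})_{ll}\le1$, that is,
$$
\sum_lH\delta_l\xi_l\le H^2 .
$$
Since $1/(M^{-1})_{ll}\le M_{ll}$, we also have $\sum_lH\delta_l/\xi_l\le\Phi$. Therefore
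$$
\sum_lH\delta_l\big(\xi_l+\xi_l^{-1}-2\big)\le32H .
$$
All terms are nonnegative. If $v_l$ is used, then $\xi_l\ge2$ by (16), so the bracket is at least $1/2$. The distinct vectors $v_l$ that are used thus have total squared norm at most $16H$.

Now order the components arbitrarily. Repeated vectors have pivot zero. The vectors $v_l$ contribute at most $16H$ to the adjusted variance, and the large and small vectors at most $H$ each. The set $\{u_j\}$ has profile $t_l=\sum_{i\ge l}\delta_i^2$, and $\sum_lt_l=\sum_ll\delta_l^2\le H$. Deleting the other vectors can only increase the pivots of the $u_j$, so by Proposition 1 they contribute at most $4H$. Altogether,
$$
\operatorname{AdjVar}Z\le22H\le\frac{88}{H}\,V\le\frac{704}{\lambda}\,V.\qquad\square
$$

We may take $\lambda=(\rho(N)-2)\log2$ in Theorem 11. When this number is below $28$, we use the trivial bound $\Lambda(N)\ge1$. Together with Theorems 9 and 10, this proves (1).

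**Corollary 12.** *Let $\mu_1\ge\mu_2\ge\dots$ be positive and let $N_m=\operatorname{Diag}(\mu_1,\dots,\mu_m)$. Then $\sup_m\Lambda(N_m)<\infty$ if and only if there is an integer $Q$ such that $\mu_{Qj}\le\mu_j/2$ for all $j$.*

*Proof.* By (1), $\Lambda(N_m)$ is bounded exactly when $\rho(N_m)$ is. The stated condition gives $\rho(N_m)\le2+\log_2Q$. Conversely, if $\rho(N_m)$ is bounded, there is an integer $Q_0$ with $\omega_{Q_0j}\le\omega_j/2$ for all $j$, and $Q=Q_0^2$ works. $\square$

## 6 Conclusion

We have compared deflation and block extraction with the best adjusted variance attainable under the same sparsity constraint. Schur complement deflation retains a quarter of it, so no method of joint extraction can improve on exact deflation by more than a factor $4$. The equally weighted block formulation can exceed deflation by a factor $H_m$ in its own objective, yet it can fall behind by a factor of order $\log m$ in adjusted variance. Weights $\mu_j=j^{-a}$ with any fixed $a>0$ make the loss bounded, and Corollary 12 identifies all weight sequences that do so.

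Two quantitative gaps remain. The best factor for deflation lies between $e$ and $4$, and for general weights the two sides of (1) differ by a factor of order at most $\log\rho(N)$. The constants in Theorems 10 and 11 have not been optimized, so these theorems describe growth in $m$ rather than behavior for a handful of components.
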